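# A Square-Root Law for the Depth of Augmented Normalizing Flows with Lipschitz Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

An augmented normalizing flow models $d$-dimensional data by alternating affine couplings between the data and $k\le d$ Gaussian noise coordinates. We determine how many steps this takes when the scales lie in $[1/L,L]$, $L\ge2$, and the conditioners are $L$-Lipschitz with bounded biases but otherwise arbitrary. For dequantized $\beta$-bit data, $\Theta\big(1+\sqrt{\beta d/(k\log L)}\big)$ steps are necessary in the worst case, and always sufficient, to reach KL divergence $\varepsilon\le1/10$, provided $k(\beta+\log(d/\varepsilon))^2\le\beta d\log L$. The square root depends on using both scaling and nonlinearity. With $k=1$ and $L=2$, there is a Gaussian that is fitted in $O(\sqrt d)$ affine steps but requires $\Omega(d/\log d)$ additive steps and $\Omega(d)$ linear steps.

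## 1. Introduction

Huang, Dinh and Courville (2020) introduced augmented normalizing flows (ANFs). The data $x\in\mathbb R^d$ is paired with independent noise $e\in\mathbb R^k$, and each of $N$ steps transforms $e$ given $x$ and then $x$ given $e$. Their universality theorem concerns additive couplings, and it has three restrictions:

1. the auxiliary variable is as wide as the data, $k=d$;
2. there is no bound on the depth or on the slopes of the conditioners;
3. the auxiliary variable is a point mass and convergence is in distribution, whereas training uses Gaussian noise and likelihood.

They also remark, in their Section 4.2, that the size of $e$ limits the information that a step can pass. This limitation comes from the architecture: two data coordinates can influence each other only through $e$. We ask how much depth compensates for a narrow $e$.

Counting dimensions suggests $N\approx d/k$, and linear flows do need that many steps. We show that for affine couplings with bounded scales and Lipschitz conditioners, the answer is about $\sqrt{d/k}$. Scales compound across steps, so a flow of depth $N$ can resolve about $N\log L$ bits of each noise coordinate. It uses each coordinate $N$ times, which gives a budget of $kN^2\log L$ bits. We prove that no flow exceeds this budget by more than a constant factor, once its depth is at least logarithmic, and that a constant fraction of the budget can be used.

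**Our contributions:** the following results hold for the $L$-regular flows of Section 2, with no limit on the size of the conditioners.

- We give a $\beta$-bit density that every flow with $kN(N\log L+\log d+\beta)\le c\beta d$ misses by at least $\beta d/10$ nats (Theorem 1).
- We construct flows of matching depth, up to an additive logarithmic term. They fit every density with a Gaussian envelope and bounded variation, including every dequantized $\beta$-bit density (Theorem 2). The noise is Gaussian, and the error is the full training loss, not the loss per dimension.
- For data made of independent copies of a fixed regular block that is not a diagonal Gaussian, and beyond logarithmic depth, the best log-likelihood gain over diagonal Gaussians is $\Theta(\min\{d,kN^2\log L\})$ (Theorem 3).

## 2. Background

Throughout, $d\ge2$, $1\le k\le d$, $N\ge1$ and $L,K\ge2$. We write $|\cdot|$ for the Euclidean norm, $\gamma_d$ for the standard normal density, $[M]=\{1,\dots,M\}$, and $f_\sigma=f*\mathcal N(0,\sigma^2I)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

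**1. Augmented flows.** Starting from $(x_0,e_0)=(x,e)$, an $N$-step ANF $\pi$ computes

$$e_n=s^{\rm enc}_n(x_{n-1})\odot e_{n-1}+m^{\rm enc}_n(x_{n-1}),\qquad x_n=s^{\rm dec}_n(e_n)\odot x_{n-1}+m^{\rm dec}_n(e_n),$$

and outputs $(y,z)=(x_N,e_N)$. The model density $p_\pi(x,e)$ is $\gamma_{d+k}(y,z)$ times the product of all entries of all scales. Its $x$-marginal is $p_\pi(x)$. For a data density $q$, augmented maximum likelihood minimizes

$$\mathcal L(\pi)=D_{\rm KL}\big(q\otimes\gamma_k\,\|\,p_\pi(x,e)\big)\ \ge\ D_{\rm KL}\big(q\,\|\,p_\pi(x)\big).$$

The difference between the two sides is the expected augmentation gap. Our constructions bound the left side from above, and our lower bounds apply to the right side.

**2. Regular flows.** A flow is *$L$-regular* if

- all scales have entries in $[1/L,L]$,
- all conditioners $s$ and $m$ are $L$-Lipschitz, and
- all shifts satisfy $|m(0)|\le L\sqrt d$.

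It is *additive* if all scales equal 1. It has *dynamic range at most $R\ge1$* if two conditions hold. First, $|x_n|+|e_n|\le R(|y|+|z|+\sqrt d)$ for all $n$ and all inputs. Second, every product of consecutive decoder scales, evaluated at arbitrary arguments, has entries in $[1/R,R]$.

Undoing one coupling multiplies $|x|+|e|+\sqrt d$ by at most $2L^2\le L^3$. Hence every $L$-regular flow has dynamic range at most

$$R=L^{6N}.\tag{1}$$

**3. Targets.** Let $\mathcal Q_d(K)$ be the set of densities on $\mathbb R^d$ with

$$q(x)\le K^de^{-|x|^2/K},\qquad \|q(\cdot+t)-q\|_{L^1}\le K|t|_1\quad\text{for all }x,t.$$

It contains $\gamma_d$, and products of densities from these classes satisfy the conditions with the same $K$. A *$\beta$-bit density*, for an integer $\beta\ge1$, is supported on $[0,1]^d$ and constant on each cell of the grid of mesh $2^{-\beta}$. These are exactly the uniformly dequantized laws of images with $d$ pixels of $\beta$ bits. They all belong to $\mathcal Q_d(2^{\beta+1})$.

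## 3. The Noise as a Bottleneck

Once $e_1,\dots,e_N$ are fixed, $x$ is a diagonal affine function of $y$. Rounding these $kN$ numbers shows that the smoothed model is dominated by a sum of diagonal Gaussians, up to a small remainder. Counting them gives a bound for every target in terms of the affinity $\mathrm{BC}(f,g)=\int\sqrt{fg}$. All proofs are in Appendix A.

**Proposition 1.** *Let $q$ be any density, $0<\sigma\le1$ and $D\ge0$. Suppose $\mathrm{BC}(q_\sigma,\nu)\le e^{-D}$ for every Gaussian $\nu$ with diagonal covariance. Then every $L$-regular $N$-step flow of dynamic range at most $R$ satisfies*

$$-\log\mathrm{BC}(q,p_\pi)\ \ge\ D-CkN\log\frac{NLR(d+D)}{\sigma}.$$

*For additive $L$-regular flows, $R$ may be replaced by 1.*

Let $q^{(\beta)}$ be the $\beta$-bit density whose pixels come in equal pairs, with the pairs independent and uniform. If $d$ is odd, the last pixel is independent and uniform.

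**Theorem 1.** *There is $c>0$ such that an $L$-regular $N$-step flow satisfies*

$$D_{\rm KL}(q^{(\beta)}\|p_\pi)\ge\beta d/10\qquad\text{and}\qquad d_{\rm TV}(q^{(\beta)},p_\pi)\ge1-e^{-\beta d/20}$$

*in each of the following cases:*

*(a) $kN(N\log L+\log d+\beta)\le c\beta d$;*

*(b) the dynamic range is at most $R$, and $kN(\log(NLRd)+\beta)\le c\beta d$;*

*(c) the flow is additive, and $kN(\log(NLd)+\beta)\le c\beta d$.*

## 4. ANFs of Square-Root Depth

The factor $N^2$ in case (a) comes from the crude estimate (1). The next theorem shows that it cannot be improved.

**Theorem 2.** *Let $q\in\mathcal Q_d(K)$, $0<\varepsilon\le1/2$ and $T\ge1$. There is an $L$-regular flow with 1-Lipschitz, piecewise linear conditioners and $\mathcal L(\pi)\le\varepsilon$. Its dynamic range is at most $R$ and it has $N$ steps, where*

$$\log R\le C\Big(\frac{d\log K}{kT}+\log\frac{dK}{\varepsilon}\Big),\qquad N\le C\Big(T+\frac{\log R}{\log L}\Big).$$

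*In particular, $T=1+\sqrt{d\log K/(k\log L)}$ gives*

$$N\le C\Big(1+\sqrt{\frac{d\log K}{k\log L}}+\frac{\log(dK/\varepsilon)}{\log L}\Big).$$

The construction has two parts.

The first is a way to send long messages cheaply. We magnify the coordinates that the encoders read and shrink those that the decoders write. After that, steep conditioners become 1-Lipschitz. The magnification is paid for once and serves all subsequent messages in the same direction. Ten such phases suffice.

The second is a transport map that these messages can describe. We cut most of $q$ into small cubes and move each one by a dilation and a translation. A decoder sees only the current message, so each translation must be a *sum* of functions of single messages. Sending its coordinates to the required precision would lose a factor $\log d$ in the number of bits. We avoid that loss by drawing the translations from a random Gaussian superposition code.

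Let $N^*$ be the least depth at which $L$-regular flows attain $\mathcal L(\pi)\le\varepsilon$ for every $\beta$-bit density.

**Corollary 1.** *If $0<\varepsilon\le1/10$ and $k(\beta+\log(d/\varepsilon))^2\le\beta d\log L$, then*

$$N^*=\Theta\Big(1+\sqrt{\frac{\beta d}{k\log L}}\Big),$$

*with absolute constants.*

*Proof.* Write $S$ for the square root. The hypothesis says $\beta+\log(d/\varepsilon)\le S\log L$. Theorem 2 gives $N^*\le C(1+S)$, and Theorem 1(a) gives $N^*(N^*+S)>cS^2$. ∎

Regular layers need not compose to a numerically stable flow. Take $k=1$ and $L=2$, with $\beta$ and $\varepsilon\le1/10$ fixed. Our flows of depth $O(\sqrt d)$ have dynamic range $e^{O(\sqrt d)}$. By Theorem 1(b), every regular flow of that depth that fits $q^{(\beta)}$ has range $e^{\Omega(\sqrt d)}$.

## 5. Likelihood Gain as a Function of Depth

The law is not confined to worst-case targets, and it also describes flows that are too shallow to fit the data.

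Fix $f\in\mathcal Q_{d_0}(K)$, with $d_0\ge1$, that is not a diagonal Gaussian. A bimodal Gaussian mixture on the line is one example. For $d$ divisible by $d_0$, let $q=f^{\otimes d/d_0}$. Let $\nu_*$ be the diagonal Gaussian with the means and variances of $q$, which is the best diagonal Gaussian in likelihood. Define the gain

$$\mathcal G=D_{\rm KL}(q\|\nu_*)-\inf_\pi\mathcal L(\pi),$$

where $\pi$ ranges over $L$-regular $N$-step flows.

**Theorem 3.** *There are $c,C>0$, depending only on $f$, such that for $N\ge C(1+\log d/\log L)$,*

$$c\min\{d,\,kN^2\log L\}\ \le\ \mathcal G\ \le\ C\min\{d,\,kN^2\log L\}.$$

*For additive $L$-regular flows and every $N$, the gain is at most $CkN\log(NLd)$. Both statements remain true with $D_{\rm KL}(q\|p_\pi)$ in place of $\mathcal L(\pi)$.*

Until it saturates, the gain is therefore quadratic in the number of steps, linear in the number of noise coordinates, and logarithmic in $L$.

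### 5.1 Gaussian data

Call a flow *linear* if its scales are constant and its shifts are affine. Let $d$ be even, and let $q\in\mathcal Q_d(3)$ be the centered Gaussian made of independent pairs with unit variances and correlation $1/2$.

**Proposition 2.** *Every linear flow with $kN<d/4$, regular or not, has $D_{\rm KL}(q\|p_\pi)>1/60$.*

Take $k=1$, $L=2$ and $\varepsilon=1/100$. Fitting this Gaussian requires at least $d/4$ linear steps, and $\Omega(d/\log d)$ regular additive steps. By Theorems 2 and 3, the optimal number of regular affine steps is $\Theta(\sqrt d)$.

## 6. Related Work

Koehler et al. (2021) show that three ill-conditioned affine couplings with a balanced partition are universal in Wasserstein distance. They also show that a constant number of balanced couplings represents any orientation-preserving linear map. Lee et al. (2021) use Gaussian padding with $k=d$ to obtain well-conditioned approximations of smooth, strongly log-concave targets, without stating a depth bound. Draxler et al. (2024) prove a universality result for bi-Lipschitz coupling blocks, and they analyze volume-preserving flows by permuting grid cells. Iske and Schönlieb (2026) obtain approximation in total variation, and for some targets in KL divergence, by bi-Lipschitz maps with no prescribed architecture. None of these works gives a trade-off between depth and noise dimension.

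The closest depth lower bounds restrict the form or the size of each layer. Koehler et al. (2021) bound the number of parameters per layer. Kong and Chaudhuri (2020) treat local planar and Householder flows, and give a rank obstruction for exact Sylvester flows. Proposition 2 is a rank argument of that kind. Draxler et al. (2023) show that Gaussianization with random rotations needs $\Omega(d)$ layers to represent generic Gaussians exactly. Verine et al. (2021) bound the error in terms of the Lipschitz constants of the whole flow. Our bounds allow conditioners of any size and are attained.

Several ingredients have earlier sources.

- Covering the range of a Lipschitz generator is standard in compressed sensing (Bora et al., 2017; Kamath et al., 2019).
- Packing digits into one real number yields quadratic gains from depth in feedforward networks (Yarotsky, 2018; Vardi et al., 2022).
- Storing a grid index and a continuous value in one coordinate is used by Koehler et al. (2021). Erasing intermediate results follows Bennett (1973).
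- Our transport map combines superposition codes (Joseph and Barron, 2012) with a soft-covering argument in the spirit of Wyner (1975).
- Inequality (6) is an instance of the central condition of van Erven et al. (2015).

## 7. Conclusion

The auxiliary variable of an ANF can be narrowed from $d$ coordinates to a single Gaussian coordinate, with guarantees in likelihood and with uniformly regular layers. For data of fixed bit depth and a fixed small error, the worst-case price is $\Theta(\sqrt d)$ steps.

These are results about representation. Our conditioners may have exponentially many linear pieces, and we make no claim that training finds them. We have not analyzed the hierarchical architecture used in the image experiments of Huang et al. We also leave open whether the additive logarithmic term in Theorem 2 is needed when $k$ is close to $d$.

## Appendix A. Proofs

### A.1 Lower bounds

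In the next two lemmas, $\pi$ is an $L$-regular $N$-step flow of dynamic range at most $R$. If it is additive, both conclusions hold with $R$ replaced by 1. We regard $x$ and $e_1,\dots,e_N$ as functions of $(y,z)$.

**Lemma 1.** *Let $r\ge d$ and $0<\delta\le1$. There is a set $\Theta$ of diagonal affine maps, with $\log|\Theta|\le CkN\log(NLRr/\delta)$, such that whenever $|(y,z)|\le r$, some $\theta\in\Theta$ has $|x-\theta(y)|\le\delta$.*

*Proof.* Partition $\mathbb R^k$ into grid cubes of diameter $\zeta$. The *type* of a point $(y,z)$ in the ball is the sequence of cubes containing $e_1,\dots,e_N$. On the ball we have $|x_n|+|e_n|\le3Rr$, so there are at most $(6Rr\sqrt k/\zeta+2)^{kN}$ types.

For each type, choose a representative sequence $e'_1,\dots,e'_N$. Writing $s_n,m_n$ for the decoder conditioners, define $\theta(y)=x'_0$ by

$$x'_N=y,\qquad x'_{n-1}=\big(x'_n-m_n(e'_n)\big)/s_n(e'_n).$$

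For a point of this type, $x_{n-1}-x'_{n-1}=(x_n-x'_n+\Delta_n)/s_n(e'_n)$, where

$$\Delta_n=\big(s_n(e'_n)-s_n(e_n)\big)\odot x_{n-1}+m_n(e'_n)-m_n(e_n).$$

Since $|\Delta_n|\le4LRr\zeta$, we obtain $|x-\theta(y)|\le4NLR^2r\zeta$. Choose $\zeta$ to make this equal to $\delta$.

In the additive case $|\Delta_n|\le L\zeta$, so $\zeta=\delta/(NL)$ suffices. We count the types sequentially. Suppose two points of the ball have $e_N,\dots,e_n$ in the same cubes. Their values of $x_{n-1}$ differ by at most $2r+NL\zeta\le3r$, so their values of $e_{n-1}$ differ by at most $4Lr$. Each successive cube, and also that of $e_N=z$, thus has at most $(4Lr\sqrt k/\zeta+2)^k$ possibilities. ∎

**Lemma 2.** *Let $0<\sigma\le1$ and $D\ge0$. There are a finite set $\mathcal V$ of diagonal Gaussians and a function $\tau\ge0$ such that the marginal $p_\pi(x)$ satisfies*

$$(p_\pi)_\sigma\le3\sum_{\nu\in\mathcal V}\nu+\tau,\qquad\int\tau\le e^{-D},\qquad\log|\mathcal V|\le CkN\log\frac{NLR(d+D)}{\sigma}.$$

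*Proof.* Use Lemma 1 with $r=2(d+D)$ and $\delta=\sigma/d$. We have

$$(p_\pi)_\sigma(u)=\mathbb E\,\mathcal N\big(u;x(y,z),\sigma^2I\big),\qquad (y,z)\sim\gamma_{d+k}.$$

Let $\tau$ be the contribution of $|(y,z)|>r$. Its mass is at most $2^{(d+k)/2}e^{-r^2/4}\le e^{-D}$.

The inequality $|u-v|^2\ge|u|^2/(1+1/d)-d|v|^2$ shows that, when $|x-\theta(y)|\le\delta$,

$$\mathcal N(u;x,\sigma^2I)\le3\,\mathcal N\big(u;\theta(y),(1+1/d)\sigma^2I\big).$$

Bound the right side by its sum over $\Theta$ and average over $y\sim\gamma_d$. Each summand becomes three times a diagonal Gaussian density. ∎

**Proof of Proposition 1.** Convolving both densities with the same kernel cannot decrease their affinity. Lemma 2, with $2D$ in place of $D$, and subadditivity of the square root give

$$\mathrm{BC}(q,p_\pi)\le\sqrt3\sum_{\nu\in\mathcal V}\mathrm{BC}(q_\sigma,\nu)+\Big(\int\tau\Big)^{1/2}\le(\sqrt3|\mathcal V|+1)e^{-D}.\qquad∎$$

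**Proof of Theorem 1.** Let $M=2^\beta$, and let $I_1,\dots,I_M$ be the grid intervals. The density $f$ of one pair equals $M$ on $\bigcup_iI_i\times I_i$. For any densities $\nu_1,\nu_2$, two applications of Cauchy–Schwarz give

$$\mathrm{BC}(f,\nu_1\otimes\nu_2)\le M^{-1/2}\sum_i\sqrt{\nu_1(I_i)\nu_2(I_i)}\le M^{-1/2}.$$

Take $\sigma=M^{-9}$. Then $\|\sqrt{f_\sigma}-\sqrt f\|_2^2\le\|f_\sigma-f\|_1\le4M\sigma$, so

$$\mathrm{BC}(f_\sigma,\nu_1\otimes\nu_2)\le M^{-1/2}+2M^{-4}\le M^{-1/4}.$$

Affinities multiply over the $\lfloor d/2\rfloor\ge d/3$ pairs, so Proposition 1 applies with $D=\beta d/18$. In each of the three cases, using (1) for case (a), a small enough $c$ gives $\mathrm{BC}(q^{(\beta)},p_\pi)\le e^{-\beta d/20}$. The theorem follows from $D_{\rm KL}\ge-2\log\mathrm{BC}$ and $d_{\rm TV}\ge1-\mathrm{BC}$. ∎

**Proof of Proposition 2.** A linear flow has $x=a\odot y+\sum_nB_ne_n+b$, with constant $d\times k$ matrices $B_n$. The subspace $W$ orthogonal to all their columns has dimension greater than $3d/4$. For $v\in W$, the model law of $v^\top x$ is Gaussian with variance $v^\top\mathrm{diag}(a^2)v$.

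Let $\Sigma$ be the covariance of $q$. Each $2\times2$ block of $\Sigma-\mathrm{diag}(a^2)$ has an eigenvalue of modulus at least $1/2$, and at least $d/4$ of these eigenvalues have the same sign. The span of the corresponding eigenvectors contains a unit vector $v\in W$.

The data variance along $v$ lies in $[1/2,3/2]$ and differs from the model variance by at least $1/2$. Their ratio $t$ is therefore at most $3/4$ or at least $3/2$. By data processing, $D_{\rm KL}(q\|p_\pi)\ge\frac12(t-1-\log t)>1/60$. ∎

### A.2 A transport map with a short additive description

We use two classical results.

- **Kőnig's theorem.** In a finite bipartite graph, a largest matching and a smallest vertex cover have the same size.
- **Gaussian hypercontractivity** (Nelson, 1973). Let $U,V$ be jointly Gaussian, each with law $\mathcal N(0,s^2I)$, and with cross-covariance $\vartheta s^2I$, where $0\le\vartheta\le1$. For $\phi\ge0$,
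$$\mathbb E\,\phi(U)\phi(V)\le\big(\mathbb E\,\phi(U)^{1+\vartheta}\big)^{2/(1+\vartheta)}.$$

Fix $0<\eta\le1/100$ and put $\rho^2=2K(3d\log K+\log(1/\eta))$. For $f\in\mathcal Q_d(K)$, the envelope gives

$$\int_{|x|>t}f\le K^d(2\pi K)^{d/2}e^{-t^2/(2K)}\le K^{3d}e^{-t^2/(2K)}.\tag{2}$$

In particular, $f$ has mass at most $\eta$ outside the ball of radius $\rho$, and $\int|x|^4f\le C\rho^4$. All cubes and boxes below are axis-parallel.

**Proposition 3.** *Let $q\in\mathcal Q_d(K)$ and $J\in[d]$. There is an integer $\Lambda\ge\max\{dK/\eta,\rho+1\}$ with*

$$\log\Lambda\le C\Big(\frac{d\log K}{J}+\log\frac{dK}{\eta}\Big)$$

*for which the following holds. There are functions $\lambda:[\Lambda]\to[1/\Lambda,\Lambda]$ and $t_1,\dots,t_J:[\Lambda]\to\mathbb R^d$ with $|t_j|\le\Lambda$, and finitely many closed cubes $X_\alpha$ with words $w^\alpha\in[\Lambda]^J$. Writing*

$$\theta_\alpha(x)=\lambda(w_1^\alpha)\,x+\sum_{j=1}^Jt_j(w_j^\alpha),\qquad Y_\alpha=\theta_\alpha(X_\alpha),$$

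*we have:*

*(i) all $X_\alpha$ and $Y_\alpha$ lie in the ball of radius $\rho+1$;*

*(ii) for $\alpha\ne\alpha'$, the cubes $X_\alpha,X_{\alpha'}$ are at sup-distance at least $1/\Lambda$, and so are $Y_\alpha,Y_{\alpha'}$;*

*(iii) the function $p_0=\sum_\alpha1_{X_\alpha}\,\lambda(w^\alpha_1)^d\,(\gamma_d\circ\theta_\alpha)$ satisfies $\int(q-p_0)_+\le57\eta$.*

*Proof.* **Step 1: pieces of equal mass.** Let $f$ be $q$ or $\gamma_d$. Divide $\mathbb R^d$ into the *cells* of the grid $h\mathbb Z^d$, where $h=\eta/(dK)$, and let $\bar f$ be the cell average of $f$. Averaging in one coordinate is an $L^1$ contraction, and it moves $f$ by at most $h^{-1}\int_{-h}^hK|t|\,dt=Kh$. Hence $\|f-\bar f\|_1\le\eta$.

Put $\lambda_*=\eta/(2\rho+2)$. Keep the cells that meet the ball of radius $\rho$ and have $\bar f\ge\lambda_*^d$. The discarded cells have mass at most $2\eta$. Set $h'=\eta h\lambda_*/(4d^2)$, and for a kept cell $Q$ define

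$$n_Q=\lfloor h\bar f^{1/d}/h'\rfloor,\qquad\lambda_Q=n_Qh'/h.$$

Then $2d^2/\eta\le n_Q\le n_{\max}:=hK/h'$, and $(1-\eta)\bar f\le\lambda_Q^d\le\bar f$ on $Q$. Thus $\hat f=\sum_Q\lambda_Q^d1_Q$ satisfies

$$1-3\eta\le\int\hat f\le1,\qquad\|f-\hat f\|_1\le4\eta.\tag{3}$$

The dilated cell $\lambda_QQ$ is a union of $n_Q^d$ cubes of the grid $h'\mathbb Z^d$, which we call *tiles*. If $u$ is the distance from $0$ to $Q$, then every point of $\lambda_QQ$ has norm at most

$$Ke^{-u^2/(Kd)}(u+1)\le K^2\sqrt d.$$

Let $a=\sum_Q1_{\lambda_QQ}$, summed over the kept cells of $q$, and define $b$ in the same way for $\gamma_d$. Both integrals lie in $[1-3\eta,1]$. Cells with the same $n_Q$ have disjoint images, so $a,b\le n_{\max}$.

Define $a^\circ,b^\circ$ by removing a margin $Jh'$ from every face of every dilated cell. Since $(1-2J/n_Q)^d\ge1-\eta$, their integrals are at least $1-4\eta$. Moreover,

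$$a^\circ(x)\le a(x+v),\qquad b^\circ(x)\le b(x+v)\qquad\text{if }|v|_\infty\le Jh'/2.\tag{4}$$

**Step 2: a random code.** Let $F=n_{\max}K^{7d}$ and $A=\lceil J(2F)^{2/J}/\eta^2\rceil$. Draw independent vectors $g_{j,i}\sim\mathcal N(0,K^4I/J)$ for $j\in[J]$ and $i\in[A]$. For $\mathbf i\in[A]^J$, the sum $g_{\mathbf i}=\sum_jg_{j,i_j}$ has density $\varphi=\mathcal N(0,K^4I)$. For $|x|,|y|\le K^2\sqrt d$, set

$$Z(x)=A^{-J}\sum_{\mathbf i}\frac{b(x+g_{\mathbf i})}{\varphi(g_{\mathbf i})},\qquad Z'(y)=A^{-J}\sum_{\mathbf i}\frac{a(y-g_{\mathbf i})}{\varphi(g_{\mathbf i})}.$$

Each summand of $Z(x)$ has mean $\mu=\int b\in[1/2,1]$. It is at most $F$, because $1/\varphi\le K^{7d}$ on the ball of radius $2K^2\sqrt d$.

If $\mathbf i$ and $\mathbf i'$ agree in $\vartheta J$ places, then $g_{\mathbf i}$ and $g_{\mathbf i'}$ have correlation $\vartheta$. By hypercontractivity, the expected product of the two summands is at most

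$$(F^\vartheta\mu)^{2/(1+\vartheta)}\le\mu^2(2F)^{2\vartheta}.$$

For independent uniform $\mathbf i,\mathbf i'$, the number of agreements is binomial with parameters $J$ and $1/A$. Therefore

$$\mathrm{Var}\,Z(x)\le\big(1+(2F)^{2/J}/A\big)^J-1\le2\eta^2.$$

The same argument applies to $Z'$, so

$$\mathbb E(Z(x)-1)_+\le2\eta,\qquad\mathbb E(Z'(y)-1)_+\le2\eta.\tag{5}$$

**Step 3: matching.** Round each $g_{j,i}$ to a nearest point $g'_{j,i}$ of $h'\mathbb Z^d$, and let $g'_{\mathbf i}=\sum_jg'_{j,i_j}$. Then $|g'_{\mathbf i}-g_{\mathbf i}|_\infty\le Jh'/2$.

Form a bipartite graph. A left vertex is a kept cell $Q$ of $q$ together with a tile of $\lambda_QQ$. A right vertex is defined in the same way for $\gamma_d$. Join two vertices if some $g'_{\mathbf i}$ translates the left tile onto the right one. Let $V\le1$ be $(h')^d$ times the size of a largest matching.

Take a smallest vertex cover. Let $S$ be the set of points $x$ such that all left vertices whose tile contains $x$ belong to the cover, and define $S'$ likewise on the right. Kőnig's theorem gives $\int_Sa+\int_{S'}b\le V$. For every $x$ and $\mathbf i$, either $x\in S$ or $x+g'_{\mathbf i}\in S'$, since otherwise an edge would be uncovered.

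Now consider

$$W=A^{-J}\sum_{\mathbf i}\int\frac{a^\circ(x)\,b^\circ(x+g_{\mathbf i})}{\varphi(g_{\mathbf i})}\,dx,\qquad\mathbb EW=\int a^\circ\int b^\circ\ge1-8\eta.$$

Split each integral according to the two alternatives. In the second, substitute $y=x+g'_{\mathbf i}$ and use (4) to bound the numerator by $a(y-g_{\mathbf i})b(y)$. This gives

$$W\le\int_SaZ+\int_{S'}bZ'\le V+\int a\,(Z-1)_++\int b\,(Z'-1)_+.$$

By (5), $\mathbb E(1-V)\le12\eta$. Two applications of Markov's inequality show that some code has both $V\ge1-48\eta$ and $\sum_{j,i}|g_{j,i}|^2\le4AK^4d$. Fix such a code and a largest matching.

**Step 4: the cubes.** A matched edge $\alpha$ specifies cells $Q,Q'$, two tiles and an index $\mathbf i$. Divide the tiles by $\lambda_Q$ and $\lambda_{Q'}$ respectively. Shrink the resulting cubes about their centers by the factor $1-\eta/d$, and call their closures $X_\alpha\subset Q$ and $Y_\alpha\subset Q'$. The map

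$$\theta_\alpha(x)=(\lambda_Qx+g'_{\mathbf i})/\lambda_{Q'}$$

sends $X_\alpha$ onto $Y_\alpha$. It has the required form, with letters $w_j^\alpha=(n_Q,n_{Q'},i_j)$ from an alphabet of size at most $n_{\max}^2A$.

Property (i) holds because cells have diameter at most 1. The cubes on each side were disjoint before shrinking, so afterwards they are separated by at least $\eta h'/(2dK)$. The reciprocal of this separation, the alphabet size, the dilations and their inverses, and the norms of the translations are all at most $(AdK/\eta)^C$. Since $\log A\le C(d\log K/J+\log(dK/\eta))$, a suitable $\Lambda$ exists.

Finally, $\hat q=(\lambda_Q/\lambda_{Q'})^d\,\hat\gamma_d\circ\theta_\alpha$ on $X_\alpha$, and the cubes $X_\alpha$ have total $\hat q$-mass at least $(1-\eta)V\ge1-49\eta$. By (3) and the disjointness of the $Y_\alpha$,

$$\int(q-p_0)_+\le4\eta+49\eta+4\eta.\qquad∎$$

### A.3 Realizing the map by couplings

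Split the data coordinates into two nonempty groups, $x=(u,v)$. The next lemma builds a *relay*, which reads a word from $u$ and applies the corresponding map to $v$.

**Lemma 3.** *Let $M\ge d$ be an integer and $J\in[d]$. Let $S$ be a nonempty finite union of closed boxes, and let $w:S\to[M]^J$ satisfy $w(u)=w(u')$ whenever $|u-u'|_\infty<1/M$. Let $\lambda:[M]\to[1/M,M]$, and let $t_1,\dots,t_J$ be vector-valued functions on $[M]$ with $|t_j|\le M$.*

*There is an $L$-regular flow with at most $C(1+J/k+\log M/\log L)$ steps such that:*

*(i) every input $(u,v,e)$ is sent to $(u,\tilde\lambda v+\tilde t,e)$, where $\tilde\lambda\in[1/M,M]$ and $|\tilde t|\le M^2$ depend only on $(u,e)$;*

*(ii) if $u\in S$ and $|e|_\infty\le M$, then $\tilde\lambda=\lambda(w_1(u))$ and $\tilde t=\sum_jt_j(w_j(u))$;*

*(iii) the conditioners are 1-Lipschitz and piecewise linear, the encoders are additive with shifts that vanish at 0, the decoder shifts have norm at most 1, and products of consecutive decoder scales lie in $[M^{-C},M^C]$.*

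*Proof.* Each $w_j$ is constant on each box and $M^2$-Lipschitz on $S$ for the sup norm. It therefore has the piecewise linear, $M^2$-Lipschitz extension

$$\tilde w_j(u)=\min_{u'\in S}\{w_j(u')+M^2|u-u'|_\infty\}.$$

Put $\Delta=4M^2$ and $\Gamma=8M^5$. For a function $\phi$ on $[M]$, let $\phi^\sharp$ be the function on $\mathbb R$ that equals $\phi(i)$ within distance $\Delta/4$ of $\Delta i$, interpolates linearly between these intervals, and is constant beyond them. If $|\phi|\le M$, then $\phi^\sharp$ is $(1/M)$-Lipschitz.

First use $\lceil\log\Gamma/\log L\rceil$ steps with constant scales to replace $(u,v)$ by $(\Gamma u,v/\Gamma)$.

To *load* indices $j_1,\dots,j_l$, with $l\le k$, an encoder removes any previously loaded offset and adds $\Delta(\tilde w_{j_i}(u)-\tilde w_{j_i}(0))$ to noise coordinate $i$, for each $i\le l$. This shift vanishes at 0. As a function of $\Gamma u$, its Lipschitz constant is at most $2\Delta\sqrt kM^2/\Gamma\le1$. By adding a constant to its argument, the next decoder has access to

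$$\chi_i=e^{(i)}+\Delta\tilde w_{j_i}(u),$$

where $e^{(i)}$ is coordinate $i$ of the input noise. The flow continues as follows.

1. Load index 1. In each of $r=\lceil\log M/\log L\rceil$ steps, multiply the $v$-coordinates by $(\lambda^{1/r})^\sharp(\chi_1)$. This scale lies in $[M^{-1/r},M^{1/r}]\subset[1/L,L]$, and as a vector it is $(\sqrt d/M)$-Lipschitz.
2. Load $1,\dots,J$ in $\lceil J/k\rceil$ batches. After each load, add $\Gamma^{-1}\sum_it^\sharp_{j_i}(\chi_i)$ to the $v$-coordinates. This shift has norm and Lipschitz constant at most 1.
3. Remove the last offset, and then undo the initial magnification.

The $u$-coordinates do not change between the first load and the last removal, so the offsets cancel on every input. Each $\phi^\sharp$ takes values in the convex hull of the values of $\phi$, which gives (i). Under the hypotheses of (ii), $|\chi_i-\Delta w_{j_i}(u)|\le\Delta/4$, so every letter is decoded exactly. Products of consecutive scales lie in $[1/(\Gamma M),\Gamma M]$, which completes (iii). ∎

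**Proof of Theorem 2.** Apply Proposition 3 with $J=\min\{\lceil kT\rceil,\lfloor d/2\rfloor\}$ and with $\eta$ to be chosen at the end. Let $M=\Lambda^4$.

**Step 1: tags.** Choose disjoint sets $P,P'$ of $J$ data coordinates. For an integer word $w$ of length $J$, let $[w]_P\in\mathbb R^d$ have entries $4\Lambda w_j$ on $P$ and zero elsewhere. Define $[w]_{P'}$ likewise. If two points of $[-\Lambda,\Lambda]^d$ receive different tags on $P$, they then differ by at least $2\Lambda$ in some coordinate of $P$.

Number the intervals of the grid $\omega+(2\Lambda)^{-1}\mathbb Z$ that meet $[-\Lambda,\Lambda]$. There are at most $4\Lambda^2+2$ of them. Let $\iota(x_P)$ be the word of interval numbers of the coordinates in $P$. Call a number *safe* if its distance to this grid is at least $\eta/(4d\Lambda)$, a quantity that exceeds $1/M$.

Call $x\in X_\alpha$ *good* if all coordinates of $x_P$ and of $(\theta_\alpha x)_{P'}$ are safe. For a uniformly random offset $\omega$, each of these $2J\le d$ numbers is unsafe with probability $\eta/d$. We can therefore fix $\omega$ so that the points of $\bigcup_\alpha X_\alpha$ that are not good have $q$-mass at most $\eta$. The good set is a finite union of closed boxes.

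**Step 2: ten relays.** For a good $x\in X_\alpha$, write $w=w^\alpha$ and $\bar y=\theta_\alpha x$. Let $\hat x$ agree with $x$ on $P$ and with $\bar y$ elsewhere. Each relay below writes to the complement of the coordinates it reads.

| Relay | Reads | Word | Data after the relay |
|---|---|---|---|
| 1 | $P$ | $\iota(x_P)$ | $x+[\iota(x_P)]_{P'}$ |
| 2 | $P^c$ | $w$ | $x+[\iota(x_P)]_{P'}+[w]_P$ |
| 3 | $P$ | $\iota(x_P)$ | $x+[w]_P$ |
| 4 | $P$ | $w$ | $\hat x+[w]_P$ |
| 5 | $P$ | $w$ | $\hat x+[w]_P+[w]_{P'}$ |
| 6 | $P^c$ | $w$ | $\hat x+[w]_{P'}$ |
| 7 | $P^c$ | $w$ | $\bar y+[w]_{P'}$ |
| 8 | $P'$ | $\iota(\bar y_{P'})$ | $\bar y+[w]_{P'}+[\iota(\bar y_{P'})]_P$ |
| 9 | $(P')^c$ | $w$ | $\bar y+[\iota(\bar y_{P'})]_P$ |
| 10 | $P'$ | $\iota(\bar y_{P'})$ | $\bar y$ |

Relays 4 and 7 apply $\theta_\alpha$ to the written coordinates, and the others add or remove a tag. All have the form and the size bounds required by Lemma 3. In each row, the values read from good inputs form a finite union of closed boxes.

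It remains to check separation. Suppose two good inputs give read coordinates at sup-distance less than $1/M$. Then any tags on those coordinates agree.

- In rows 4–7, the tag is the word itself.
- In rows 1, 3, 8 and 10, the untagged coordinates are safe and within $1/M$ of each other, so their interval numbers agree.
- In row 2, equal tags put the two values of $x_P$ within $1/(2\Lambda)$, and the other coordinates are within $1/M$. By Proposition 3(ii), both inputs lie in the same $X_\alpha$.
- Row 9 is the same as row 2, with $\bar y$ and $Y_\alpha$.

So the ten relays send $(x,e)$ to $(\theta_\alpha x,e)$ whenever $x$ is good and $|e|_\infty\le M$. Put $H=M^{12}$. On an arbitrary input, they output $(x',e)$ with $|x'|\le H(|x|+1)$, and the product of all scale entries is at least $H^{-d}$.

**Step 3: exceptional inputs.** To control the KL divergence, we append a stage that shrinks large outputs. Let

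$$\xi^2=(\rho+1)^2+8\log H,\qquad\psi(t)=\min\{1,(t/\xi-1)_+\}.$$

An encoder adds $3\xi\,\psi(|x'|_\infty/3)$ to $e^{(1)}$, producing $z^{(1)}$. Each of $r=\lceil\log H/\log L\rceil$ decoders then multiplies all data coordinates by $1-(1-H^{-1/r})\psi(z^{(1)})$. These steps are $L$-regular, and their conditioners are 1-Lipschitz because $\xi\ge\sqrt d$.

If $|e^{(1)}|\le\xi$, this stage does nothing when $|x'|_\infty\le3\xi$ and divides $x'$ by $H$ when $|x'|_\infty\ge6\xi$. It never enlarges $x'$. On every input, therefore,

$$|y|\le6\xi\sqrt d+(|x|+1)\big(1+H\,1_{\{|e^{(1)}|>\xi\}}\big),\qquad|z|\le|e|+3\xi.$$

**Step 4: the loss.** Let $(x,e)\sim q\otimes\gamma_k$ and $\ell=\log\big(q(x)\gamma_k(e)/p_\pi(x,e)\big)$. We have $\Pr(|e|_\infty>M)\le\eta$ and $\Pr(|e^{(1)}|>\xi)\le2H^{-4}\le\eta$. Outside these two events, $p_\pi(x,e)=p_0(x)\gamma_k(e)$ for good $x$. Hence

$$\mathbb E(1-e^{-\ell_+})=\int(q\otimes\gamma_k-p_\pi)_+\le60\eta.$$

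On every input,

$$\ell\le d\log K+\tfrac d2\log2\pi+2d\log H+\tfrac12(|y|^2+|z|^2).$$

Step 3, the fourth-moment bound after (2), and the independence of $x$ and $e$ give

$$(\mathbb E\,\ell_+^2)^{1/2}\le Cd\xi^2\le C(dK)^3\log(1/\eta).$$

Since $t\le(1-e^{-t})(1+t)$ for $t\ge0$, Cauchy–Schwarz yields

$$\mathcal L(\pi)\le\mathbb E\,\ell_+\le C\sqrt\eta\,(dK)^3\log(1/\eta).$$

This is at most $\varepsilon$ for $\eta=c\,\varepsilon^4(dK)^{-12}$.

**Step 5: depth and range.** Since $d/J\le d/(kT)+3$, we have

$$\log\Lambda\le C\Big(\frac{d\log K}{kT}+\log\frac{dK}{\varepsilon}\Big).$$

The number of steps is at most $C(1+J/k+\log\Lambda/\log L)$. This is at most $C(T+\log\Lambda/\log L)$, and also at most $C\Lambda$.

Products of consecutive decoder scales lie in $[\Lambda^{-C},\Lambda^C]$. Decoder shifts have norm at most 1, and the encoders are additive with 1-Lipschitz shifts that vanish at 0. Running the flow backwards gives $|x_n|\le\Lambda^C(|y|+N)$ and $|e_n|\le|z|+\sum_i|x_i|$. So the dynamic range is at most $R=\Lambda^C$. ∎

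### A.4 The likelihood gain

In this section, constants may depend on the block density $f$. Let $\varphi$ be the diagonal Gaussian with the means and variances of $f$. Then $\varphi_\sigma$ has the means and variances of $f_\sigma$.

**Lemma 4.** *There are $s\in(0,1/2]$ and $B<\infty$ such that, for all $\sigma\in[0,1]$, both $f_\sigma$ and $f_\sigma\varphi_\sigma^{-s}$ are bounded by $E(x)=Be^{-|x|^2/B}$, and*

$$\int f_\sigma\,(\nu/\varphi_\sigma)^s\le1\quad\text{for every diagonal Gaussian }\nu\text{ on }\mathbb R^{d_0}.\tag{6}$$

*Proof.* Uniformly in $\sigma$, we have $f_\sigma\le K^{d_0}e^{-|x|^2/(K+2)}$ and $1/\varphi_\sigma\le Ce^{C|x|^2}$. So the envelope exists for all $0\le s\le s_0$, for some $s_0\in(0,1/2]$.

Parametrize $\nu$ by its means and log-variances. Up to a constant, $\int E\nu^{s_0}$ is a product over coordinates of the terms

$$v^{(1-s_0)/2}(2v+s_0B)^{-1/2}\exp\Big(-\frac{s_0\mu^2}{2v+s_0B}\Big),$$

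where $\mu$ and $v$ are the mean and variance of the coordinate. Each term is bounded and tends to zero as $(\mu,\log v)$ leaves compact sets. Thus (6) holds at $s_0$ outside a compact parameter set that does not depend on $\sigma$. By Jensen's inequality it holds there for all $0<s\le s_0$.

On the compact set, let $\ell=\log(\nu/\varphi_\sigma)$, and let $\delta$ be the parameter distance between $\nu$ and $\varphi_\sigma$. Then $\delta\le C$ and $|\ell|\le C\delta(1+|x|^2)$. Because the means and variances match,

$$\int f_\sigma\ell=-D_{\rm KL}(\varphi_\sigma\|\nu)\le-c\delta^2.$$

Using $e^t\le1+t+t^2e^{|t|}$ and the envelope, we get $\int f_\sigma e^{s\ell}\le1-cs\delta^2+Cs^2\delta^2$ for small $s$. This is at most 1 once $s$ is small enough. ∎

**Proof of Theorem 3.** Let $\kappa=D_{\rm KL}(f\|\varphi)\in(0,\infty)$, so that $D_{\rm KL}(q\|\nu_*)=\kappa d/d_0$. Since $\mathcal L(\pi)\ge D_{\rm KL}(q\|p_\pi)$, it suffices to prove the upper bounds for the marginal divergence and the lower bound for $\mathcal L$.

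*Upper bounds.* Apply Lemma 2 with $\sigma=d^{-4}$ and $D=C_1d$. Inequality (6) multiplies over blocks. Hölder's inequality and the envelope give

$$\int q_\sigma\big(\tau/(\nu_*)_\sigma\big)^s\le C^de^{-sD}\le1$$

for large $C_1$. By subadditivity of $t\mapsto t^s$,

$$\int q_\sigma\big((p_\pi)_\sigma/(\nu_*)_\sigma\big)^s\le4|\mathcal V|.$$

Data processing and Jensen's inequality now give

$$D_{\rm KL}(q\|p_\pi)\ge D_{\rm KL}\big(q_\sigma\|(p_\pi)_\sigma\big)\ge D_{\rm KL}\big(q_\sigma\|(\nu_*)_\sigma\big)-s^{-1}\log(4|\mathcal V|).$$

To remove the smoothing, write $\mathsf h$ for differential entropy. The function $t\log t$ is $\frac12$-Hölder on bounded intervals, so

$$|\mathsf h(f_\sigma)-\mathsf h(f)|\le C\int|f_\sigma-f|^{1/2}\le C\|f_\sigma-f\|_1^{1/4}\Big(\int E^{1/3}\Big)^{3/4}\le C\sigma^{1/4}=C/d.$$

Also $D_{\rm KL}(f_\sigma\|\varphi_\sigma)=\mathsf h(\varphi_\sigma)-\mathsf h(f_\sigma)$ and $\mathsf h(\varphi_\sigma)\ge\mathsf h(\varphi)$. Summing over blocks, we conclude that

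$$D_{\rm KL}(q\|\nu_*)-D_{\rm KL}(q\|p_\pi)\le CkN\log(NLRd).$$

For additive flows, $R$ may be replaced by 1. For general flows, (1) and the assumption on $N$ bound the right side by $CkN^2\log L$. The gain is also at most $\kappa d/d_0$.

*Lower bound.* Let $d'=\min\{d,\ d_0\lfloor c_1kN^2\log L\rfloor\}$. We choose $c_1$ small, and then the constant in the assumption on $N$ large. In particular, $d'\ge\max\{k,2\}$.

Apply Theorem 2 to the first $d'$ coordinates with $\varepsilon=\min\{1,\kappa\}/2$. This takes at most

$$C\big(1+\sqrt{c_1}\,N+\log d/\log L\big)\le N/2$$

steps. A bounded number of further $L$-regular steps with constant conditioners standardizes the other coordinates, and identity steps fill the remaining depth. The loss is at most $\varepsilon+\kappa(d-d')/d_0$. Hence

$$\mathcal G\ge\frac{\kappa d'}{2d_0}\ge c\min\{d,kN^2\log L\}.\qquad∎$$
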